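# Dimension-Free Uniform Convergence for Generic Hierarchical Composition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of $\beta$-smooth functions of $t$ variables can be estimated in $L^2$ at a rate that does not involve the ambient dimension $d$. In the uniform norm this fails in the worst case, and the dimension-free guarantee recently obtained for smooth deep networks applies only to analytic targets. This paper proves that the failure is exceptional. We treat every $\beta>1$ and every computation graph satisfying a rank condition. The condition allows arbitrary depth and reuse of variables, and every binary tree can be reduced to one that satisfies it. For a residual set of component functions, a single estimator converges at the rate $(\log n/n)^{\beta/(2\beta+t)}$, locally uniformly on an open set of full measure. The rate is locally minimax, including the logarithm. The key is a Lipschitz stability theorem: near a generic composition, all hidden nodes are controlled, up to reparametrization, by integrals of the output over submanifolds of codimension $t$. It yields a Gagliardo–Nirenberg inequality with $t$ in place of $d$, which converts $L^2$ guarantees into uniform ones for networks with any activation.

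## 1 Introduction

Hierarchical composition models are the standard explanation of how deep neural networks (DNNs) avoid the *curse of dimensionality*. If the regression function is composed of $\beta$-smooth functions of $t$ variables, network estimators attain the $L^2$ rate $n^{-\beta/(2\beta+t)}$ up to logarithms [HM07, BK19, SH20, KL21, FGZ24].

Uniform convergence is less well understood. The network results of [Ima23, SZ24, Pen26] concern ordinary smoothness classes. For compositions of two functions, Juditsky, Lepski and Tsybakov [JLT09] showed that the minimax uniform rate can be polynomially slower than the $L^2$ rate.

Ding, Li, Liu and Xue [DLLX26] proposed smooth activations as a remedy and derived uniform rates whose exponents depend only on $\beta/t$. Their Assumption 5.2 requires the network approximators to have $C^m$ norm at most $(Am)^m$ for every $m$. With $A$ fixed, these bounds pass to uniform limits, so the target must be real analytic. This leaves open whether composition itself gives dimension-free uniform convergence when the components are only finitely smooth.

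We show that it does, outside a small set of pairs consisting of a target and a location. The paper makes three contributions.

- **Generic rigidity of compositions.** Theorem 4.1 shows that an infinitesimal change of a generic composition which preserves its output can only reparametrize the hidden nodes. Variables may be read any number of times.

- **Stability at finite smoothness.** Theorem 4.2 turns rigidity into a Lipschitz estimate on a whole $C^1$ neighborhood, with no loss of derivatives. Theorem 4.3 deduces an interpolation inequality whose exponent is free of $d$.

- **Optimal uniform rates.** Theorem 5.2 identifies the local minimax uniform rate as $(\log n/n)^{\beta/(2\beta+t)}$. Theorem 5.3, our main result, attains it for generic targets without knowledge of the graph.

To our knowledge, these are the first dimension-free uniform rates for finitely smooth compositions of arbitrary depth with repeated variables.

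Several ideas in the proofs have precedents. Linearizing a composition into a linear superposition is due to Vitushkin; see [VK67]. Differential equations satisfied by functions computed on trees were studied in [FFJK19]. Our rigidity argument is a differential analogue of Terracini's lemma. Weak limits of functions constant along several foliations appear in compensated compactness [JMR95], and we use the orbit theorems of geometric control [AS04].

Section 2 describes the worst-case obstruction, and Section 3 introduces the rank condition. Sections 4 and 5 state the structural and statistical results. Section 6 concludes. All proofs are in the Supplementary Material.

We write $a\lesssim b$ if $a/b$ is bounded by a constant independent of $n$ and of the member of the function class under consideration. We write $a\asymp b$ if also $b\lesssim a$. The norm $\|\cdot\|$ is Euclidean. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. A *residual* set is one that contains a dense $G_\delta$.

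## 2 Uniform Convergence in the Worst Case

Section 2.1 defines the model and gives an elementary lower bound valid for all estimators. Section 2.2 explains what a positive result requires.

### 2.1 A Lower Bound at Exceptional Points

We observe i.i.d. pairs with
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\in[0,1]^d .$$
Fix $2\le t<d$, $\beta>1$ and $C>0$.

**Definition 2.1 (Composition model).** An *architecture* is a finite directed acyclic graph whose sources are the coordinates $1,\dots,d$. Every other vertex $v\in V$, called a *node*, has a list $\mathrm{in}(v)$ of $t$ distinct inputs. One node $o$ is the output. The other nodes are *hidden*, and each is an input of some node. Given $t$-variate functions $g=(g_v)_{v\in V}$, set
$$u_i(x)=x_i,\qquad h_v=(u_c)_{c\in \mathrm{in}(v)},\qquad u_v=g_v\circ h_v,\qquad f_g=u_o .$$
The parameter space $\mathcal G$ consists of all $g$ with $\|g_v\|_{C^\beta([-C-2,\,C+2]^t)}\le C$ for every $v$.

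We add a superscript $g$ when needed. The space $\mathcal G$ is compact in the $C^1$ topology, which we use throughout. An architecture is a *tree* if each hidden node feeds exactly one node. Trees represent the class $\mathcal H(d,\ell,\{(\beta,t)\},C)$ of [DLLX26], while general graphs also allow shared hidden nodes, as in [SH20].

**Proposition 2.2.** Let the design be uniform and the noise standard normal. Suppose that $g\in\mathcal G$, that $\|g_o\|_{C^\beta}<C$, and that some $c\in\mathrm{in}(o)$ satisfies
$$u_c(x)-u_c(x_*)\ge a\|x-x_*\|^q\quad\text{on }[0,1]^d,\qquad a,q>0 .$$
Then, for every neighborhood $\mathcal U$ of $g$ in $\mathcal G$,
$$\inf_{\hat f}\sup_{g'\in\mathcal U}\mathbb E|\hat f(x_*)-f_{g'}(x_*)|\gtrsim n^{-\beta/(2\beta+d/q)}.$$

If $c$ reads all coordinates and all components have positive partial derivatives, the hypothesis holds with $q=1$ at the corner $x_*=0$. A sum of squares gives $q=2$ at any prescribed interior point. Thus some pairs $(g,x)$ have a dimension-dependent local minimax rate, whatever activation is used.

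### 2.2 An Interpolation Perspective

The Gagliardo–Nirenberg inequality [Nir66] on a cube in $\mathbb R^k$ states that
$$\|F\|_{L^\infty}\lesssim\|F\|_{C^\beta}^{k/(2\beta+k)}\,\|F\|_{L^2}^{2\beta/(2\beta+k)}.\tag{1}$$
In [DLLX26] it is applied with $k=d$ and smoothness much larger than $d$. We keep $\beta$ fixed and apply it with $k=t$.

A change in one component $g_v$ spreads along the level sets of $h_v$, which generically have codimension $t$. The difficulty is that changes in different components might cancel outside a small $d$-dimensional region. Such cancellation must be excluded uniformly over rough components.

## 3 Irredundant Architectures

This section states the condition on the graph and defines the measurements that control a composition.

### 3.1 The Rank Condition

Put $\Lambda_v=\operatorname{span}\{\nabla u_c:c\in\mathrm{in}(v)\}$. For a hidden node $c$, let $W_c$ consist of $c$ and the nodes that it feeds. Then $\nabla u_c\in\Lambda_w$ for every $w\in W_c$.

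**Definition 3.1.** An architecture is *irredundant* if, for almost every choice of linear components,
$$\dim\Lambda_v=t\quad(v\in V),\qquad \bigcap_{w\in W_c}\Lambda_w=\mathbb R\,\nabla u_c\quad(c\text{ hidden}).\tag{2}$$

**Proposition 3.2.**

1. A tree is irredundant if, for every hidden $c$, its $t$ inputs and $t-1$ siblings can be assigned distinct coordinates, each read by the corresponding subtree.
2. Every tree composition of univariate and bivariate $\beta$-smooth functions becomes an irredundant binary tree after merging nodes and enlarging $C$.

For a complete $t$-ary tree, it suffices that each bottom node reads one coordinate that its siblings do not. No restriction is placed on sharing between more distant branches. Architectures are irredundant from now on.

### 3.2 Regular Pairs and Fiber Integrals

The *jet variables* of $(g,x)$ are $g_{v,\alpha}=(\partial^\alpha g_v)(h_v(x))$. Section S2 constructs a nonzero polynomial $\Delta$ in finitely many of them, depending only on the architecture.

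A pair $(g^0,x_0)\in\mathcal G\times(0,1)^d$ is *regular* if $g^0$ has polynomial components and $\Delta(g^0,x_0)\ne0$. Regular pairs serve only as centers of neighborhoods. The targets in those neighborhoods are arbitrary $\beta$-smooth compositions.

Fix a regular pair. Let $\pi_v(x)\in\mathbb R^{d-t}$ be the orthogonal projection of $x-x_0$ onto $\Lambda_v^{g^0}(x_0)^\perp$, in orthonormal coordinates. For $g$ near $g^0$, the map $(h_v^g,\pi_v)$ has a local inverse $\Psi_v^g$ near $x_0$. The sets $\Psi_v^g(y,\cdot)$ are the *$v$-fibers*. For small $\rho>0$, define
$$[F]_{g,\rho}=\max_{v\in V}\ \sup_{y,S}\ \Big|\int_S F\big(\Psi^g_v(y,s)\big)\,ds\Big|,$$
where $\|y-h_v^{g^0}(x_0)\|_\infty\le\rho$ and $S$ ranges over boxes in $[-\rho,\rho]^{d-t}$.

## 4 Theoretical Properties of Generic Compositions

We first describe the linearized model, then state the nonlinear estimate and the resulting interpolation inequality.

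### 4.1 Infinitesimal Rigidity

Perturbing each $g_v$ in a direction $\varphi_v$ changes the node values, to first order, by
$$E_v=\chi_v+\sum_{c\in\mathrm{in}(v)}\partial_cg_v(h_v)\,E_c,\qquad \chi_v=\varphi_v\circ h_v,\tag{3}$$
where $E_i=0$ for coordinates.

**Theorem 4.1.** Let $(g^0,x_0)$ be regular. On an open set sufficiently near $x_0$, let each $\chi_v$ be a distribution that is locally a pullback by $h_v^{g^0}$, and define $E_v$ by (3) with $g=g^0$. If $E_o=0$, then for every hidden $c$:

1. $E_c$ is locally a pullback by $u_c^{g^0}$;
2. $\operatorname{supp}E_c\subset\operatorname{supp}\chi_w$ for all $w\in W_c$.

The proof uses derivatives of an order that depends on the architecture and may far exceed $\beta$. It therefore does not apply directly to finitely smooth components.

### 4.2 Lipschitz Stability

The *axis* of a hidden node $c$ is a short segment through $x_0$ in the direction $\nabla u_c^{g^0}(x_0)$. For $g,\tilde g$ near $g^0$, define the univariate map $\psi_c$ by requiring $\psi_c(u_c^{\tilde g})=u_c^g$ on the axis. It tends to the identity in $C^1$ as $g,\tilde g\to g^0$. For coordinates and for the output, let $\psi$ be the identity.

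**Theorem 4.2.** Let $(g^0,x_0)$ be regular. For every sufficiently small $\rho>0$ there are a ball $B$ centered at $x_0$ and a neighborhood $\mathcal U$ of $g^0$ such that
$$\max_{v\in V}\big\|\psi_v\circ u_v^{\tilde g}-u_v^g\big\|_{L^\infty(B)}\lesssim[f_{\tilde g}-f_g]_{g,\rho}\qquad\text{for all }g,\tilde g\in\mathcal U .$$

The case $v=o$ bounds every value of $f_{\tilde g}-f_g$ on $B$ by integrals over $d-t$ directions. This is the source of the dimension reduction.

### 4.3 A Dimension-Free Interpolation Inequality

**Theorem 4.3.** For every regular pair there are a ball $B$ centered at $x_0$ and a neighborhood $\mathcal U\subset\mathcal G$ of $g^0$ such that
$$\|f_{\tilde g}-f_g\|_{L^\infty(B)}\lesssim\|f_{\tilde g}-f_g\|_{L^2([0,1]^d)}^{2\beta/(2\beta+t)}\qquad\text{for all }g,\tilde g\in\mathcal U .$$

## 5 Uniform Convergence of Estimators

Section 5.1 determines the local minimax rate. Section 5.2 assembles the local estimators into one. Write
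$$\varepsilon_n=(\log n/n)^{\beta/(2\beta+t)}.$$

**Assumption 5.1.** The design density $p_X$, which may be unknown, is bounded away from zero and Hölder continuous. The noise is conditionally centered and sub-Gaussian. The constants and the Hölder exponent in these conditions are fixed.

### 5.1 The Local Minimax Rate

**Theorem 5.2.** For every regular pair there are a ball $B$ centered at $x_0$, a closed neighborhood $\mathcal U\subset\mathcal G$ of $g^0$, and an estimator $\hat g\in\mathcal U$ such that, under Assumption 5.1,
$$\sup_{g\in\mathcal U}\mathbb E\|f_{\hat g}-f_g\|_{L^\infty(B)}\lesssim\varepsilon_n .$$
For uniform design and standard normal noise, every nonempty relatively open $\mathcal U'\subset\mathcal G$ contained in $\mathcal U$ and every ball $B'\subset B$ satisfy
$$\inf_{\hat f}\sup_{g\in\mathcal U'}\mathbb E\|\hat f-f_g\|_{L^\infty(B')}\asymp\varepsilon_n .$$

This is exactly the uniform rate for one $\beta$-smooth function of $t$ variables. The estimator alternates finitely many times between estimating integrals along its current fibers and refitting the composition.

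### 5.2 Generic Targets

**Theorem 5.3.** Every irredundant architecture has an open set $\mathcal R\subset\mathcal G\times(0,1)^d$, with sections $U(g)=\{x:(g,x)\in\mathcal R\}$, for which the following hold.

1. For each $x\in(0,1)^d$, the set $\{g:x\in U(g)\}$ is open and dense. For a residual set of $g$, the open set $U(g)$ has Lebesgue measure one.
2. There is an estimator $\hat f_n$, not depending on the architecture, such that under Assumption 5.1, for every $g\in\mathcal G$ and compact $A\subset U(g)$,
$$\|\hat f_n-f_g\|_{L^\infty(A)}=O_P(\varepsilon_n).$$
3. In any statistical model, suppose that $\|\bar f_n-f_g\|_{L^2([0,1]^d)}=O_P(\delta_n)$ for a known sequence $\delta_n\to0$. A transformation of $\bar f_n$, using neither the data nor the architecture, has error $O_P(\delta_n^{2\beta/(2\beta+t)})$ uniformly on every compact $A\subset U(g)$.

With $\gamma=\beta/t$, part 2 gives the exponent $\gamma/(2\gamma+1)$. For comparison, [DLLX26] obtain $0.99\gamma/(2\gamma+2)$ on the whole cube under their analyticity condition.

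Part 3 does not need Assumption 5.1. It applies to least-squares, Huber, quantile and logistic DNN estimators, with any activation, whenever an $L^2$ rate is available.

## 6 Conclusion

Composition alone removes the dimension from the exponent of uniform convergence, at generic targets and away from a closed null set. Neither smooth activations nor analytic targets are needed.

The results have definite limits. Genericity is topological, and the constants depend on the dimension and the target. All nodes share one pair $(\beta,t)$, and irredundancy is a real restriction when $t\ge3$. No claim is made about computational cost.

## References

[AS04] A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[BK19] B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47 (2019).

[DLLX26] Y. Ding, R. Li, J. Liu and L. Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

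[FFJK19] R. Farhoodi, K. Filom, I. Jones and K. Kording. On functions computed on trees. *Neural Comput.* 31 (2019).

[FGZ24] J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52 (2024).

[HM07] J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35 (2007).

[HTT08] R. Hotta, K. Takeuchi and T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, 2008.

[Ima23] M. Imaizumi. Sup-norm convergence of deep neural network estimator for nonparametric regression by adversarial training. arXiv:2307.04042.

[JLT09] A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.* 37 (2009).

[JMR95] J.-L. Joly, G. Métivier and J. Rauch. Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.* 142 (1995).

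[KL21] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49 (2021).

[Nir66] L. Nirenberg. An extended interpolation inequality. *Ann. Sc. Norm. Super. Pisa* 20 (1966).

[Pen26] J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

[SH20] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020).

[SZ24] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30 (2024).

[VK67] A. Vitushkin and G. Khenkin. Linear superpositions of functions. *Russian Math. Surveys* 22 (1967).

# Supplementary Material

## S1 Proofs of Propositions 2.2 and 3.2

**Proposition 2.2.** Add $\epsilon b^\beta\eta((y_c-u_c(x_*))/b)$ to $g_o$, where $\eta$ is a smooth bump with $\eta(0)=1$. For small $\epsilon$ and $b$, the new parameter lies in $\mathcal U$. The output changes by $\epsilon b^\beta$ at $x_*$, and it changes only on a set of measure $O(b^{d/q})$. With $b^{2\beta+d/q}=1/n$, the Kullback–Leibler divergence is bounded. Le Cam's two-point inequality gives the claim. ∎

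**Proposition 3.2.** In part 1, let $p$ be the parent of $c$. The $2t-1$ subtrees share no nodes, so linear components can make each of them output its assigned coordinate. Hence $\dim(\Lambda_c+\Lambda_p)=2t-1$ generically. Both spaces have dimension at most $t$ and contain $\nabla u_c\ne0$, which gives (2).

In part 2, repeat the following operations until none applies:

- absorb a subtree reading one coordinate, or a univariate function, into a neighbor;
- replace a subtree reading exactly two coordinates by one node;
- merge a node with its parent if they have a common input.

If a single node remains, there is nothing to prove. Otherwise, the two inputs and the sibling of each hidden node are distinct vertices. Each node among them reads at least two coordinates, and together they read at least three. Hall's marriage theorem and part 1 apply. ∎

## S2 The Polynomial $\Delta$ and the Proof of Theorem 4.1

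Any finite set of jet variables can be prescribed at a given point by choosing polynomial components in topological order. We therefore treat them as independent indeterminates, generating a field $\mathbb K$ over $\mathbb R$. The chain rule defines commuting derivations
$$D_ig_{v,\alpha}=\sum_{c\in\mathrm{in}(v)}g_{v,\alpha+e_c}D_iu_c,$$
where $u_v=g_{v,0}$ and $D_iu_j=\mathbb 1\{i=j\}$ for coordinates.

For each $v$, Cramer's rule gives vector fields, polynomial in the jet variables, that span $\Lambda_v^\perp$ wherever $h_v$ has rank $t$. For $W\subset V$, let $k_W$ be the rank over $\mathbb K$ of the fields with $v\in W$ and all their iterated brackets.

We include in $\Delta$ nonzero minors that ensure the following.

- **(R1)** Condition (2) holds, and the gradients of distinct hidden nodes are not parallel.
- **(R2)** For each hidden $c$ and node $v$, either $\nabla u_c\notin\Lambda_v$, or $\nabla u_c\in\Lambda_v$ holds over $\mathbb K$. In the second case $u_c^g$ is constant on $v$-fibers for every $g$, and we say that $v$ *preserves* $u_c$.
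- **(R3)** For each $W$, the fields and their brackets have rank $k_W$.

Non-parallelism holds generically for the following reason. Of two nodes, one does not depend on the other. The gradient of the other then combines $t\ge2$ independent vectors with free coefficients.

The next two lemmas supply the remaining factors of $\Delta$.

**Lemma S2.1.** For each $v$ there is a basis of $\Lambda_v^\perp$ over $\mathbb K$ with the following property. For every basis field $X$ and every $c\in\mathrm{in}(v)$, some differential operator $P$ with coefficients in $\mathbb K$ satisfies $XE_c=PE_o$ for all smooth solutions of (3).

*Proof.* Let $\mathcal E$ be the $\mathbb K$-vector space with basis $\mathrm dg_{v,\alpha}$, and let $\mathrm d:\mathbb K\to\mathcal E$ be the differential. The rule
$$D_i(a\,\mathrm db)=(D_ia)\,\mathrm db+a\,\mathrm d(D_ib)$$
makes $\mathcal E$ a module over the ring of differential operators $\mathcal D=\mathbb K[D_1,\dots,D_d]$. With $\mathrm du_i=0$ for coordinates, put
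$$\phi_{v,\alpha}=\mathrm dg_{v,\alpha}-\sum_cg_{v,\alpha+e_c}\,\mathrm du_c .$$
By triangularity these elements form a basis, and direct differentiation gives
$$D_i\phi_{v,\alpha}=\sum_c(D_iu_c)\,\phi_{v,\alpha+e_c}.\tag{S1}$$
Thus $\phi_{v,\alpha}$ represents $(\partial^\alpha\varphi_v)\circ h_v$, and $\mathrm du_v$ represents $E_v$.

We use two standard facts about characteristic varieties of finitely generated $\mathcal D$-modules [HTT08, Appendix D]. The variety is the support, over $\mathbb K[\xi_1,\dots,\xi_d]$, of the graded module of any good filtration. In a short exact sequence, the variety of the middle module is the union of the other two.

Since $h_v$ has rank $t$, (S1) gives $\mathcal E=\bigoplus_v\mathcal D\phi_{v,0}$. Filter the $v$th summand by $|\alpha|$. Its graded module is $\mathbb K[\eta_1,\dots,\eta_t]$, on which $\xi_i$ acts as $\sum_c(D_iu_c)\eta_c$. Its characteristic variety is therefore $\Lambda_v$.

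We have $\mathrm du_o=\sum_va_v\phi_{v,0}$. Each $a_v$ is nonzero, being a sum of monomials indexed by the paths from $v$ to $o$. Hence $\mathcal M=\mathcal D\,\mathrm du_o$ is a submodule of $\mathcal E$ that surjects onto every summand. It follows that
$$\operatorname{Char}\mathcal M=\bigcup_v\Lambda_v .$$

Let $\mathbb F\subset\mathbb K$ be generated by all $D^\alpha u_o$. The linear relations among the elements $\mathrm d(D^\alpha u_o)$, $|\alpha|\le m$, are spanned by relations over $\mathbb F$. Indeed, choose a transcendence basis among these $D^\alpha u_o$. Its differentials are independent by the Jacobian criterion, and the remaining relations come from differentiating minimal polynomials.

So the symbol ideal of the annihilator of $\mathrm du_o$ is generated over $\mathbb F$. Its zero set is $\operatorname{Char}\mathcal M$. Every automorphism of $\overline{\mathbb K}$ over $\mathbb F$ therefore permutes the irreducible components $\Lambda_v$.

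The entries $X^i$ of the reduced echelon basis of $\Lambda_v^\perp$ thus have finite orbits, so they are algebraic over $\mathbb F$. Consequently $\mathrm dX^i\in\mathcal M$. Applying $\mathrm d$ to $\sum_iX^iD_iu_c=0$ gives
$$\sum_iX^iD_i\,\mathrm du_c=-\sum_i(D_iu_c)\,\mathrm dX^i\in\mathcal D\,\mathrm du_o .\qquad∎$$

**Lemma S2.2.** Let $G$ be a smooth function of $t\ge2$ variables, and for univariate $\lambda_j$ put
$$\varphi(y)=\lambda_0(G(y))-\sum_{i=1}^t\partial_iG(y)\,\lambda_i(y_i).$$
Outside the zero set of a nonzero polynomial in the jet of $G$, the $3t$-jet of $\varphi$ determines the $3t$-jets of all $\lambda_j$.

*Proof.* The linear map between jets has polynomial entries, so one injective example suffices. Put $m=3t$, $\ell=\sum_iy_i$ and $Q=(y_1\cdots y_t)^3$, and take $G=\ell+Q$ at $y=0$. Write $\lambda_j(z)=\sum_ka_{jk}z^k$, and suppose that $\varphi=O(\|y\|^{m+1})$.

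Degree one shows that all $a_{j1}$ have a common value $b$. Degrees $2,\dots,m-2$ force the corresponding coefficients to vanish. The last two degrees give
$$a_{0,m-1}\ell^{m-1}-\sum_ia_{i,m-1}y_i^{m-1}=\sum_ia_{i0}\,\partial_iQ,\qquad a_{0m}\ell^m-\sum_ia_{im}y_i^m=(m-1)bQ .$$
The monomials $y_1^{m-2}y_2$ and $y_1^{m-1}y_2$ give $a_{0,m-1}=a_{0m}=0$. The remaining monomials are distinct, so all displayed coefficients vanish. Finally, degree zero gives $a_{00}=0$. ∎

Include in $\Delta$ all denominators from Lemma S2.1 and, for each $G=g_v$, a nonzero maximal minor from Lemma S2.2.

**Proof of Theorem 4.1.** The identities $XE_c=PE_o$ have analytic coefficients near $x_0$. They extend to distributions by mollifying each $\varphi_v$. Hence $E_c$ is constant along the fibers of every node that $c$ feeds. Applying this to the inputs of $c$ and using (3), we see that $E_c$ is also constant along $c$-fibers. By (2), these directions span $(\nabla u_c)^\perp$. This proves part 1.

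Now write $E_c=\lambda_c(u_c)$ locally, with $\lambda=0$ for coordinates and for the output. By (3), each $\varphi_w$ has the form in Lemma S2.2. Cramer's rule expresses $E_c$, for $w\in W_c$, as a differential operator applied to $\chi_w$. This identity also extends to distributions, which proves part 2. ∎

## S3 Leaves and Traps

Fix a regular pair and take $x_0$ as the origin. A superscript $0$ refers to $g^0$. A *$v$-move* is the map
$$\Phi_v^g(x,\tau)=\Psi_v^g\big(h_v^g(x),\pi_v(x)+\tau\big).$$
It is a local diffeomorphism in $x$. As a function of $(x,\tau)$, it depends continuously on $g$ in $C^1$, and it is analytic for polynomial $g$. A *$W$-move* is a $v$-move with $v\in W$.

We use three classical results on analytic vector fields [AS04, Chapters 5 and 8].

- *Nagano:* orbits are immersed submanifolds whose tangent spaces are spanned by the fields and their iterated brackets.
- *Chow–Rashevskii:* if the fields and brackets span every tangent space of a connected manifold, any two points are joined by finitely many flow segments.
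- *Krener:* under that spanning condition, some composition of flows from a given point is a submersion in the time variables at arbitrarily small times.

**Lemma S3.1.** For each $W\subset V$ and all $g$ near $g^0$, there is a submersion $z_W^g$ from a fixed neighborhood of $0$ to $\mathbb R^{d-k_W}$ that is invariant under $W$-moves. It depends continuously on $g$ in $C^1$ and is analytic for $g=g^0$.

*Proof.* Apply Krener's result on the orbit of $0$ for $g^0$. It gives a composition of $W$-moves with $k_W$ parameters that has rank $k_W$ at some small parameter $\tau_*$. Append the inverse composition with the parameter frozen at $\tau_*$.

Let the starting point $z$ range over a linear complement to the tangent space of the orbit. The resulting map $\Xi^g(z,\tau)$ is a diffeomorphism near $(0,\tau_*)$, uniformly for $g$ near $g^0$. Let $z_W^g$ be the first component of its inverse.

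For polynomial $g$, orbits have dimension at most $k_W$ by Nagano's theorem. Hence $\Xi^g(z,\cdot)$ is open in an orbit, and $Dz_W^g$ vanishes on $\Lambda_v^\perp$ for $v\in W$. This passes to all nearby $g$ because polynomials are dense in $C^1$. ∎

We work in a small ball $O$ about $0$. It is chosen so that any two of its points on one fiber are joined by a move whose path stays where all these objects are defined and $\Delta(g^0,\cdot)\ne0$.

The stability proof needs a region that meets fibers in pieces of definite size. A ball fails at its tangent fibers, so we use the following substitute.

A *cell* $P$ is a family of sets $P^g\subset O$ defined for $g$ near $g^0$. We say that $v$ *sends $P$ into $P'$ at $x$* if there are a neighborhood $N$ of $x$ and a nonempty open box $S$ such that
$$\Phi_v^g\big((P^g\cap N)\times S\big)\subset P'^g\quad\text{for all $g$ near }g^0 .$$
A *$W$-trap* is a finite collection of cells such that, at every point, each $v\in W$ sends each cell into some cell of the collection. The trap *surrounds* $x$ if one cell contains a neighborhood of $x$ that is independent of $g$.

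**Lemma S3.2.** For every $W\subset V$, $x\in O$ and neighborhood $N$ of $x$, some $W$-trap inside $N$ surrounds $x$.

*Proof.* We use induction on $|W|$. For $W=\emptyset$, take a ball. Otherwise let $\Gamma$ be the level set of $z_W^0$ through $x$. By Chow–Rashevskii, there is a closed ball $N'\subset N$ about $x$ such that every point of $\Gamma\cap N'$ is joined to $x$ by $W$-moves inside $N$. Fix $w\in W$ and a $(W\setminus\{w\})$-trap $\mathcal T$ inside $N'$ that surrounds $x$.

For $x^0\in\Gamma\cap N'$, choose a chain $x^{i+1}=\Phi^0_{w_i}(x^i,\tau_i)$ ending at $x^m=x$. Work backwards from $\mathcal T$ and surround each $x^i$ by a $(W\setminus\{w_i\})$-trap inside $N$. Make it so small that $w_i$-moves with parameters near $\tau_i$ carry it into the cell surrounding $x^{i+1}$. Every node of $W$ then sends each new cell into a cell.

By compactness, the fixed neighborhoods of finitely many starting points cover
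$$N'\cap\{\|z_W^0-z_W^0(x)\|\le2\eta\}$$
for some $\eta>0$. Collect $\mathcal T$ and the traps along these chains, and intersect every cell with $\{\|z_W^g-z_W^0(x)\|<\eta\}$. This set is invariant under $W$-moves, so all sending properties persist.

It remains to check the node $w$ on the cells of $\mathcal T$. At points of the displayed set, small $w$-moves inside a covering neighborhood suffice. At other points the condition is vacuous. ∎

For hidden $c$, put
$$\nu_c=\frac{\nabla u_c^0(0)}{\|\nabla u_c^0(0)\|},\qquad \bar u_c^g=\frac{u_c^g-u_c^0(0)}{\|\nabla u_c^0(0)\|}.$$
Define the cell $Z$ and the *core* $K$ by
$$Z^g=\{x\in O:|\bar u_c^g(x)|<\theta r\text{ for all hidden }c\},\qquad K^g=Z^g\cap\{\|x\|<r\}.$$
The *$c$-facet* is the part of $\overline{K^0}$ where $|\bar u_c^0|=\theta r$.

**Lemma S3.3.** For $\theta<1$ close to $1$, and then all small $r$, the following hold.

1. For $|\zeta|\le\theta r$, the section
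$$\{\bar u_c^0=\zeta,\ \|x\|<r,\ |\bar u_{c'}^0|<\theta r\text{ for }c'\ne c\}$$
is connected. It contains a disc about its axis point, of radius independent of $\zeta$.
2. Facets of distinct nodes are disjoint. If $v$ does not preserve $u_c$, every $v$-fiber through the $c$-facet meets $K^0$.
3. Some $V$-trap inside $Z\cap\{\|x\|<2r\}$ has $K$ as a cell. Moreover, for every cell $P$, point $x$ and hidden $c$, some $w\in W_c$ sends $P$ into $K$ at $x$.

*Proof.* After rescaling by $1/r$, all maps converge in $C^1$ to their linearizations as $r\to0$. By (R1), we can choose $\theta$ so that the caps $\{\|x\|\le1,\ \pm\nu_c\cdot x\ge\theta\}$ are disjoint. We also require that, whenever $\nu_c\notin\Lambda_v^0(0)$, orthogonal projection onto $\Lambda_v^0(0)$ maps the $c$-caps into $\{\|x\|<\theta\}$. Together with (R2), this gives part 2.

In the linear limit, each section is convex and contains a disc of fixed radius about its axis point. Rays from that point cross every bounding hypersurface outwards, with uniform transversality. This persists for small $r$. The sections are thus star-shaped in the coordinates given by projection onto $\nu_c^\perp$, which proves part 1.

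For $x\in\overline{K^0}$, let $T(x)$ be the set of nodes that do not send $Z$ into $K$ at $x$. If $x$ lies on the $c'$-facet, part 2 shows that all nodes of $T(x)$ preserve $u_{c'}$. In every case, therefore, $T(x)$-moves near $x$ preserve $Z$.

We claim that $W_c\not\subset T(x)$. If $\|x\|<r$, small moves show that $T(x)$ is empty. If $\|x\|=r$, then $x$ is not parallel to $\nabla u_c^0(x)$, because $|\bar u_c^0(x)|\le\theta r$. By (2), some $w\in W_c$ has $x\notin\Lambda_w^0(x)$. A small $w$-move then enters the open ball, so $w\notin T(x)$.

Surround each $x\in\overline{K^0}$ by a $T(x)$-trap and intersect its cells with $Z$. If the trap is small enough, it remains a $T(x)$-trap, and every other node sends its cells into $K$. Choose finitely many of these traps whose fixed neighborhoods cover $\overline{K^0}$, and add $K$. Locally $K$ is contained in one of the other cells, so it inherits their sending properties. ∎

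## S4 Proof of Theorem 4.2

Take the trap of Lemma S3.3 with $r$ small relative to $\rho$, and let $B=\{\|x\|<\theta r/2\}$.

Suppose that the theorem fails. Then there are $g_n,\tilde g_n\to g^0$ such that, with $\Omega_n$ the union of the cells for $g_n$,
$$m_n:=\max_v\sup_{\Omega_n}\big|\psi_v(u_v^{\tilde g_n})-u_v^{g_n}\big|>n\,[f_{\tilde g_n}-f_{g_n}]_{g_n,\rho}.\tag{S2}$$
All limits below are taken along one nonprincipal ultrafilter, so bounded sequences of functions have weak-$*$ limits. We often omit the index $n$.

The change-of-variables formula gives the following fact.

**(W)** Suppose that submersions $T_n$ converge in $C^1$ to a submersion $T$, and that uniformly bounded functions $a_n$ converge weakly to $a$. Then $a_n\circ T_n$ converges weakly to $a\circ T$, locally.

**Step 1: Normalization.** Replace $\tilde g_v$ by $\psi_v\circ\tilde g_v\circ(\psi_c^{-1})_{c\in\mathrm{in}(v)}$. Near $0$, this preserves the output and the $C^1$ convergence, and every $\psi_v$ becomes the identity. Put $e_v=(\tilde u_v-u_v)/m_n$ and $\varphi_v=(\tilde g_v-g_v)/m_n$. The mean value theorem gives
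$$e_v=\varphi_v(h_v)+\sum_c\partial_cg_v(h_v)\,e_c+o(1)\quad\text{uniformly on }\Omega_n.\tag{S3}$$

For hidden $c$, let $\kappa_c(\zeta)$ be the average of $e_c$ over a disc of fixed small radius about the axis point of $\{u_c=\zeta\}$. By Lemma S3.3(1), the function $\kappa_c(u_c)$ is defined and bounded by $1$ on $\Omega_n$. Put $\kappa=0$ for coordinates and for the output.

Replace $e_v$ by $e_v-\kappa_v(u_v)$, and $\varphi_v(y)$ by
$$\varphi_v(y)-\kappa_v(g_v(y))+\sum_c\partial_cg_v(y)\,\kappa_c(y_c).$$
Then (S3) persists, all its terms remain bounded, $e_o$ is unchanged, and the disc averages vanish.

It suffices to prove that
$$\max_v\sup_{\Omega_n}|\varphi_v(h_v)|\to0.\tag{S4}$$
Indeed, (S3) then makes the new $e_v$ tend to zero uniformly. The original $e_c$ vanish on their axes, so $\kappa_c\to0$ uniformly. The original $e_v$ then tend to zero as well, contradicting the definition of $m_n$.

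**Step 2: Limits on sheets.** Let $z^g$ be one of the maps $z_W^g$ or $u_c^g$, or the map to a point. Complete it to a coordinate system by linear coordinates $y$. Consider *sheets* $\{z^{g_n}=\zeta_n,\ y\in Y\}\subset\Omega_n$, where $Y$ is open and $\zeta_n\to\zeta$. Let $\chi_v(y)$ and $E_v(y)$ be the weak limits of $\varphi_v(h_v)$ and $e_v$ on them.

Suppose that some node preserves $z$, and that $\chi_v=0$ for every $v$ that does not. We claim that the distributions $\chi_v(y)\,\delta(z^0-\zeta)$ satisfy the hypotheses of Theorem 4.1.

Equation (S3) gives (3). If $v$ preserves $z$, its moves act on the sheets, so (W) makes $\chi_v$ constant along $v$-fibers. The sheets are foliated by such fibers, and by (S2) the integrals of $e_o$ over fiber boxes tend to zero uniformly. Hence $E_o=0$, which proves the claim.

The same argument applies if $\zeta_n(s)\to\zeta(s)$ in $C^1$ for an additional parameter $s$. In that case we take weak limits in $(s,y)$, and the conclusion holds for almost every $s$.

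**Step 3: Weak limits vanish in the core.** First take $z$ trivial. By Theorem 4.1 and Lemma S3.3(1), each $E_c$ is a function of $u_c^0$ on $K^0$. Its disc averages vanish, so $E_c=0$. Thus every $\varphi_v$ tends weakly to zero, locally on $h_v^0(K^0)$.

Next take any sequence of level sets of $u_c^{g_n}$ in $K^{g_n}$. Their limit is a section as in Lemma S3.3(1).

If $v$ does not preserve $u_c$, then $h_v^0$ is a submersion on this section. Its image lies in $h_v^0(K^0)$ by Lemma S3.3(2), so $\chi_v=0$ by (W). Step 2 therefore applies.

For $c'\ne c$, the distribution $E_{c'}\,\delta(u_c^0-\zeta)$ is locally a pullback by $u_{c'}^0$. It is supported on a level set of $u_c^0$, so it vanishes by (R1). The function $E_c$ is constant on the section and has zero disc average, so it also vanishes. Hence all $\chi_v$ vanish. The sequence of levels was arbitrary, so this convergence is uniform in the level.

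**Step 4: Spreading a pointwise error.** A *plaque* is a sequence of maps $\gamma_n$ from an open box, possibly a point, into $P^{g_n}$ for one cell $P$, converging in $C^1$ to an analytic map $\gamma$. A node $v$ is *active* on it if $\varphi_v\circ h_v\circ\gamma_n$ has a nonzero weak limit. The plaque is *live* if some node is active. If (S4) fails, there is a live plaque consisting of points.

The *successors* of a live plaque are the plaques obtained by finitely many of these operations:

- restriction to a smaller box on which the plaque is live;
- extension by an active node $v$, namely $(s,\tau)\mapsto\Phi_v^{g_n}(\gamma_n(s),\tau)$ with $\tau$ in an open box, provided the image lies in one cell.

An active node can always be used for an extension. To do so, restrict to a neighborhood of a point in the support of its weak limit and apply the trap property. The node remains active afterwards.

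Let $W(\gamma)$ be the set of nodes active on some successor of $\gamma$, including $\gamma$ itself. Choose a live $\gamma$ for which $W=W(\gamma)$ is minimal under inclusion. All its successors have the same set $W$. Write them as $\gamma'(s,\tau)$, where $s$ is the parameter of $\gamma$ and $\tau$ collects the later parameters. They use only $W$-moves, so
$$z_W^{g_n}(\gamma_n'(s,\tau))=z_W^{g_n}(\gamma_n(s)).\tag{S5}$$

Let $k$ be the largest rank of $\partial_\tau\gamma'$ over all successors and points. By (S5), $k\le k_W$. For a successor attaining $k$, the rank is smaller only on a closed null set, by analyticity. After restriction we obtain a live $\gamma'$ of constant rank $k$. Moves are local diffeomorphisms, so its successors also have constant rank $k$.

Call $w$ *tangent* to such a successor if $(\Lambda_w^0)^\perp$ lies everywhere in the range of its $\tau$-derivative. We show that tangency passes from a successor back to its predecessor.

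For a restriction, this is analytic continuation. For an extension, continue the new parameter analytically along a segment to $0$. The rank remains at least $k$ because moves are local diffeomorphisms, and at most $k$ by analyticity. Tangency is then the vanishing of analytic minors, so it persists at parameter $0$. There the range is that of the predecessor.

Every $w\in W$ is tangent to some successor of $\gamma'$, namely one that ends with an extension by $w$. Hence every $w\in W$ is tangent to $\gamma'$. For fixed $s$, the image of $\gamma'$ is locally a $k$-manifold tangent to all the corresponding fields, and therefore to their brackets. By (R3), $k=k_W$.

**Step 5: Contradiction.** By (S5), the plaque $\gamma'$ maps submersively onto sheets of $z_W^{g_n}$. Nodes outside $W$ are inactive on it. By (W), Step 2 applies locally with the parameter $s$.

Some $\chi_v$ is nonzero, so by (3) some hidden $c$ has $E_c\ne0$. Choose a point in the support of $E_c$. By Theorem 4.1(2), every $w\in W_c$ is active on every neighborhood of this point. In particular $W_c\subset W$.

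By (2), the gradients of the components of $z_W^{g_n}$ are then multiples of $\nabla u_c^{g_n}$. So the sheets are open sets or pieces of level sets of $u_c^{g_n}$.

By Lemma S3.3(3), some $w\in W_c$ sends the cell of $\gamma'$ into $K$ at the chosen point. Restricting and extending by $w$ gives a plaque in the core on which $w$ is active. For each $s$, it still maps submersively onto an open set or a piece of a level set of $u_c^{g_n}$. Step 3, with its uniformity in the level, and (W) show that no node is active on such a plaque. This contradiction proves (S4) and the theorem. ∎

## S5 Proofs of Theorems 4.3, 5.2 and 5.3

**Theorem 4.3.** Put $F=f_{\tilde g}-f_g$. Since $\beta>1$, both $F$ and $\Psi_v^g$ are bounded in $C^\beta$, uniformly over $\mathcal U$. The $t$-variate function $y\mapsto\int_SF(\Psi_v^g(y,s))\,ds$ is therefore bounded in $C^\beta$. By Cauchy–Schwarz and a change of variables, its $L^2$ norm is $\lesssim\|F\|_{L^2}$. Apply (1) with $k=t$, and then Theorem 4.2. ∎

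**Theorem 5.2, upper bound.** Let $f_0=f_g$, and fix a small ball $B_0$ about $x_0$. From half of the sample, standard kernel estimators give $\bar f$ and $\hat p$. For some $a_0>0$, they are within $n^{-a_0}$ of $f_0$ and $p_X$ on $B_0$ with probability $1-O(1/n)$. Put
$$a=a_0(1-1/\beta),\qquad m=\lceil1/a\rceil,$$
and split the other half into $m$ folds.

Choose $\rho_1,\dots,\rho_m$ successively, and let $B_k\subset B_0$ be the ball that Theorem 4.2 attaches to $\rho_k$. Take $\rho_{k+1}$ so small that every $\Psi_v$ maps the coordinate cube of half-side $3\rho_{k+1}$ into $B_k$. Take $\mathcal U$ closed and small enough for these finitely many requirements.

Start from $\hat g_0=g^0$. With $\psi_v$ matching $\hat g_k$ to $g$, put
$$\epsilon_k=\max_v\big\|\psi_v\circ u_v^{\hat g_k}-u_v^g\big\|_{L^\infty(B_k)},\qquad\text{so that }\epsilon_0\lesssim1 .$$
Given $\hat g_k$, consider the functionals
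$$I(F)=\int_SF\big(\Psi_v^{\hat g_k}(y,s)\big)\,ds$$
occurring in $[\,\cdot\,]_{\hat g_k,2\rho_{k+1}}$, with $y$ and the corners of $S$ on a grid of mesh $1/n$.

Let $\mathsf k_b$ be a bounded, compactly supported $t$-variate kernel of order $\lceil\beta\rceil$ with bandwidth $b=\varepsilon_n^{1/\beta}$. Estimate $I(f_0)$ by $\hat I$, defined as $I(f_{\hat g_k})$ plus the average over fold $k+1$ of
$$\big(Y_i-f_{\hat g_k}(X_i)\big)\,\mathsf k_b\big(h_v(X_i)-y\big)\,\mathbb 1\{X_i\in B_k,\ \pi_v(X_i)\in S\}\,\frac{|\det D(h_v,\pi_v)(X_i)|}{\hat p(X_i)},$$
where $h_v=h_v^{\hat g_k}$.

Conditionally on the earlier data, the error has three parts.

- The smoothing bias is $O(b^\beta)$, because fiber integrals are $C^\beta$ in $y$.
- Replacing $p_X$ by $\hat p$ contributes $O(n^{-a_0}\epsilon_k)$.
- Bernstein's inequality and a union bound over the polynomially many functionals bound the stochastic error by $O(\sqrt{\log n/(nb^t)})$, with probability $1-O(1/n)$.

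Thus $\max_I|\hat I-I(f_0)|\lesssim\varepsilon_n+n^{-a}\epsilon_k$.

Let $\hat g_{k+1}$ minimize $\max_I|\hat I-I(f_{g'})|$ over those $g'\in\mathcal U$ with $\|f_{g'}-\bar f\|_{L^\infty(B_0)}\le n^{-a_0}$. If there are none, take $g^0$. On the events above, $g$ is feasible. Therefore $F=f_{\hat g_{k+1}}-f_0$ satisfies
$$[F]_{\hat g_k,2\rho_{k+1}}\lesssim\varepsilon_n+n^{-a}\epsilon_k,\qquad\|\nabla F\|_{L^\infty(B_0)}\lesssim n^{-a}.$$
The first bound uses that $I(F)$ is Lipschitz in $(y,S)$. The second is interpolation between $C^0$ and $C^\beta$.

It remains to pass to the true fibers. For $(y,s)$ in the range of $[\,\cdot\,]_{g,\rho_{k+1}}$, put $\tilde y=(\psi_c^{-1}(y_c))_c$. This lies in the cube of half-side $2\rho_{k+1}$ when $\mathcal U$ is small. The definition of $\epsilon_k$ gives
$$\big\|\Psi_v^g(y,s)-\Psi_v^{\hat g_k}(\tilde y,s)\big\|\lesssim\epsilon_k .$$
Theorem 4.2 now yields
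$$\epsilon_{k+1}\lesssim[F]_{g,\rho_{k+1}}\lesssim[F]_{\hat g_k,2\rho_{k+1}}+\|\nabla F\|_{L^\infty(B_0)}\,\epsilon_k\lesssim\varepsilon_n+n^{-a}\epsilon_k .$$
Hence $\epsilon_m\lesssim\varepsilon_n$ with probability $1-O(1/n)$. The estimation error never exceeds $2C$, so $\hat g=\hat g_m$ and $B=B_m$ give the bound in expectation.

**Theorem 5.2, lower bound.** Choose $g\in\mathcal U'$ with $\|g_o\|_{C^\beta}<C$. The set $h_o^g(B')$ has nonempty interior, so it contains $M\asymp b^{-t}$ disjoint cubes of side $b$. At least half of them have preimages in $[0,1]^d$ of measure at most $2/M$.

For each such cube, add to $g_o$ a smooth bump of height $\epsilon b^\beta$ supported in it. For small $\epsilon$ and large $n$, these alternatives lie in $\mathcal U'$. They are $\epsilon b^\beta$-separated in $L^\infty(B')$. With $b=\varepsilon_n^{1/\beta}$, their Kullback–Leibler divergences from $g$ are
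$$\lesssim\epsilon^2nb^{2\beta+t}=\epsilon^2\log n .$$
Since $\log M\asymp\log n$, Fano's inequality applies for small $\epsilon$. ∎

**Theorem 5.3.** To each regular pair attach a closed neighborhood $\mathcal U$ and an open ball $B$ for which Theorems 4.3 and 5.2 hold. By the Lindelöf property, countably many sets $\operatorname{int}\mathcal U_j\times B_j$ cover all regular pairs. Let $\mathcal R$ be their union.

Polynomial parameters with Hölder norms strictly below $C$ are dense in $\mathcal G$, by shrinking, mollification and polynomial approximation. For any fixed $x$ and large degree, $\Delta(g,x)$ is a nonzero polynomial in the coefficients of $g$. Hence the parameters that are regular at $x$ are dense, which proves the first assertion of part 1.

Such a parameter is regular outside the zero set of a nonzero polynomial in $x$, so $|U(g)|=1$. Each set $\{g:|U(g)|>1-1/k\}$ is therefore dense. It is also open, because finitely many balls witness the inequality. Baire's theorem completes part 1.

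For the remaining parts, enumerate the pairs $(\mathcal U_j,B_j)$ of all irredundant architectures in one sequence. The classes $\mathcal F_j=\{f_g:g\in\mathcal U_j\}$ are compact in $L^2$. Call $j$ *accepted* if
$$\operatorname{dist}_{L^2}(\bar f_n,\mathcal F_j)\le\sqrt{\delta_n}.$$
At a point $x$, use the local estimator of the smallest accepted $j$ with $x\in B_j$, and return $0$ if there is none.

For part 2, take $\bar f_n$ to be a histogram regression estimator, with $\delta_n=n^{-1/(d+2)}$, and use the local estimators of Theorem 5.2. For part 3, use an $L^2$-nearest point to $\bar f_n$ in $\mathcal F_j$. If $f_g\in\mathcal F_j$, this point is within $2\|\bar f_n-f_g\|_{L^2}$ of $f_g$, so Theorem 4.3 applies.

A compact $A\subset U(g)$ is covered by balls $B_j$ with $f_g\in\mathcal F_j$ and $j\le J$, for some finite $J$. By compactness of the classes, with probability tending to one, an index $j\le J$ is accepted exactly when $f_g\in\mathcal F_j$. On that event only finitely many local estimators are used on $A$, and each has the asserted rate on its ball. ∎
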